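# An exponential lower bound for stochastic approximation EM with single-site samplers in a hidden Ising model with strongly concave log-likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract** The stochastic approximation expectation-maximization (SAEM) algorithm of Zhu, Gu and Peterson fits a hidden Markov random field with two persistent Markov chains. We construct a one-parameter hidden Ising model with $O(L^2)$ sites in which this method, run with single-site Metropolis samplers, fails for an exponentially long time on data drawn from the model. The log-likelihood is strongly concave on the parameter interval, and exact EM converges geometrically. At every fixed nonzero parameter, the same samplers estimate the score per site in a number of sweeps independent of $L$. Nevertheless, from a fixed start in $[-1,0)$ with both chains in equilibrium, the first $e^L$ iterates stay a constant distance from the maximum likelihood estimate with probability tending to one. This holds for polynomial batch sizes and all adaptive gains in a polynomially small range. It also holds for the published two-stage recursion if its first stage is limited to $o(L^2)$ iterations. The noise level is a constant chosen according to the exponents of the gains and batch sizes. One scheme in the range, with projection, converges in $e^{O(L)}$ iterations, so the exponent has the right order.

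**Keywords** Expectation maximization · Ising model · Lower bound · Metastability · Spatial random effects models · Stochastic approximation

## 1 Introduction

The score function of a hidden Markov random field is a difference of two intractable expectations. One is under the law of the field (the prior), and the other is under its law given the data (the posterior). Following Younes (1989) and Gu and Zhu (2001), Zhu et al. (2007) estimate each by a Markov chain that is continued from one iteration to the next. They prove geometric convergence of the noiseless recursion when the fraction of missing information is bounded away from one, among other conditions. For the stochastic recursion they prove almost sure convergence under stability assumptions. We ask whether the speed in the first result can be carried over to the second, with a cost polynomial in the size of the lattice.

Later convergence results include those of Jang et al. (2016) for two persistent chains, and the finite-time bounds of Karimi et al. (2019) and Gruffaz et al. (2024). These finite-time bounds depend on the worst behavior of the sampler over all parameter values. Lower bounds for optimization with Markovian noise were given by Even (2023), Beznosikov et al. (2023) and Sarkar et al. (2026). However, they use a slow chain whose kernel does not depend on the iterate. They do not address a sampler that is accurate both at the starting value and at the optimum, and bad only near one intermediate point at which the likelihood is steep. One might expect the iterates simply to pass such a point.

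We show that they can be held there for an exponential time. In our example, prior and posterior both change phase at $\theta=0$, and the data make the posterior stiffer than the prior. When $\theta$ becomes positive, the prior chain changes phase first. The simulated score then has the wrong sign and pushes $\theta$ back before the posterior chain can follow. The overshoot at iteration $k$ is $O(1/\log(Lk))$, and this makes the lifetime of the wrong posterior phase grow faster than the elapsed time. The result concerns single-site Metropolis samplers and negative starting values, with the gains and batch sizes specified in Section 3. We know of no earlier lower bound of this kind.

Several ingredients are known. Ising lifetimes of the form $\exp(c/h)$ in a constant field $h$ are due to Schonmann (1994) and Schonmann and Shlosman (1998), and restricted ensembles go back to Capocaccia et al. (1974). Our Lemma 4 combines the idea of mixing within a phase (Gheissari and Sinclair, 2021) with the fact that small entropy production forces local equilibrium (Holley, 1971; Liu et al., 2024; see also Jayakumar et al., 2024). Oscillations caused by feedback at a phase transition are described by De Martino (2019), and out-of-equilibrium training was studied empirically by Decelle et al. (2021).

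## 2 A spatial random effects model with pixel and line observations

### 2.1 Definition of the model

Let $n=L^2$. The lattice $S$ is a disjoint union of square grids, called slices, with nearest-neighbor edges and free boundaries. Slice $S_0$ has side $2L$, and slices $S_1,\dots,S_J$ have side $L$. Thus $|S|=(J+4)n$. The random effects $b\in\{-1,1\}^S$ have the Ising law

$$p_\theta(b)\propto\exp\Big\{\beta\sum_{s\sim s'}b_sb_{s'}+\theta M(b)\Big\},\qquad M(b)=\sum_s b_s. \tag{1}$$

Only $\theta\in\Theta=[-2,2]$ is unknown. Given $b$, the following observations are independent.

(i) At each pixel $s\notin S_0$ we observe $y_s=b_s$ with probability $1-\alpha$, and $y_s=-b_s$ otherwise.

(ii) At each edge $e=\{s,s'\}$ of $S_0$ we observe $y_e\in\{0,1\}$. The probability that $y_e=1$ is $1-e^{-\beta}$ if $b_s=b_{s'}$, and $\alpha$ otherwise.

Regarding $e$ as a line site with value $b_sb_{s'}$ makes this a spatial random effects model with Bernoulli responses. The data are generated at a true value $\theta^*>0$, and $\hat\theta$ denotes the maximum likelihood estimate over $\Theta$.

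### 2.2 Choice of the constants

None of $\beta,J,\theta^*,\alpha$ depends on $L$. Let $Z_N(h)$ be the partition function of a square with $N$ sites, coupling $\beta$ and field $h$. Tiling larger squares by copies of it gives

$$|\log Z_N(h)-Nf(h)|\le 2\beta\sqrt N, \tag{2}$$

where the pressure $f$ is convex and even. The spontaneous magnetization $m=f'(0+)$ tends to 1 as $\beta\to\infty$ (Friedli and Velenik, 2017, Chapter 3).

Fix $\beta$ so large that $m\ge3/4$ and (8) below holds. Put

$$J=\lceil512\cosh^2(4\beta+2)\rceil,\qquad \delta=1/(2J).$$

Choose a point $\theta^*\in(0,1)$ at which $f$ is differentiable and $f'(\theta^*)<m+\delta$. Finally, set $K=\frac12\log\{(1-\alpha)/\alpha\}$. We always take $\alpha$ so small that $e^K\ge8J$, which implies $K\ge8\beta+6$.

The posterior is a product over slices. On $S_1,\dots,S_J$ it is an Ising model with coupling $\beta$ and fields $\theta+Ky_s$. On $S_0$ it has the uniform field $\theta$ and couplings

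$$\beta_e\in[K,2K]\ \text{ if }y_e=1,\qquad \beta_e\in[\beta/2,\beta]\ \text{ if }y_e=0. \tag{3}$$

## 3 SAEM algorithm

### 3.1 The score and the missing information

Let $l(\theta)$ be the log-likelihood, $u(\theta)=E_\theta[M\mid y]$ and $v(\theta)=E_\theta M$. Then

$$l'=u-v,\qquad u'=\operatorname{Var}_\theta(M\mid y),\qquad v'=\operatorname{Var}_\theta M.$$

The ratio $u'/v'$ is the fraction of missing information. It is the quantity bounded in condition (h) of Theorem 1 of Zhu et al. (2007), with $t=0$.

A *Metropolis step* chooses a pixel of $S$ uniformly and proposes to flip it. A *sweep* is $|S|$ steps. Our first theorem says that the estimation problem is easy. Throughout, $L$ is sufficiently large.

**Theorem 1.**

*(a) For all data and all $\theta\in\Theta$, we have $u'(\theta)\le v'(\theta)/2$ and $l''(\theta)\le-n$.*

*(b) We have $\hat\theta-\theta^*=O_P(n^{-1/2})$. With probability tending to one, $k$ exact EM iterations from any point of $\Theta$ leave an error of at most $J2^{-k}$.*

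*(c) For each $\eta\in(0,1)$ there are an integer $t_0$ and $c>0$, independent of $L$ and the data, with the following property. Let $\theta\in\Theta$ and $|\theta|\ge\eta$. Run the posterior and prior samplers at $\theta$ for $t_0$ sweeps from arbitrary states, obtaining $b^y$ and $b$. Then $|M(b^y)-M(b)-l'(\theta)|\le\eta n$ with probability at least $1-e^{-cn}$.*

Thus a grid search with these samplers locates $\hat\theta$ to any fixed accuracy in $O(n)$ steps.

### 3.2 The recursion and its gains

Fix $\theta^0\in[-1,0)$. We grant the algorithm a perfect burn-in: the two chains start from exact draws of the posterior and the prior at $\theta^0$.

At iteration $k$, both chains are continued independently for $N_k$ Metropolis steps at $\theta^{k-1}$. This batch gives states $b^y_{k,i}$ and $b_{k,i}$, and the update is

$$\theta^k=\theta^{k-1}+g_k\frac{H_k}{n},\qquad H_k=\frac1{N_k}\sum_{i=1}^{N_k}\{M(b^y_{k,i})-M(b_{k,i})\}. \tag{4}$$

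The gain $g_k$ may depend in any way on the data and on the first $k$ batches. For fixed $\lambda\ge2$ and $0<\rho\le1/2$, consider the conditions

$$|S|\le N_k\le(nk)^\lambda, \tag{5}$$

$$n^{-\lambda}k^{\rho-1}\le g_k\le(nk)^{-\rho}. \tag{6}$$

The recursion (15)–(16) of Zhu et al. (2007), with their recommended $t=0$, has the form (4). For a sequence $z_k$ write $\tilde z_k=(1-\gamma_k)\tilde z_{k-1}+\gamma_kz_k$. Let $P_k$ and $Q_k$ be the averages of $M$ and $M^2$ over the $k$th prior batch. Their choice is

$$g_k=n\gamma_k/\Gamma^k,\qquad \Gamma^k=\tilde H_k^2+\tilde Q_k-\tilde P_k^2. \tag{7}$$

We set $g_k=0$ if $\Gamma^k=0$. Stage I uses $\gamma_k=B_1/(k^{a_1}+B_1-1)$ for $k\le k_1$. Stage II uses $\gamma_{k_1+i}=B_2/(i^{a_2}+B_2-1)$. Here $B_1,B_2\ge1$, $a_1\in(0,1)$ and $a_2\in(1/2,1]$ are fixed.

### 3.3 Time to convergence

**Theorem 2** (Exponential trapping). *Given $\lambda$ and $\rho$, there are $D<\infty$ and $\alpha_0>0$ such that the following holds for every fixed $\alpha\in(0,\alpha_0]$ and $\theta^0\in[-1,0)$. For any recursion (4) satisfying (5) and (6),*

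$$P\Big\{-2\le\theta^k\le\frac{D}{\log(n(k+1))}\ \text{ for all }k\le e^L\Big\}\to1\qquad(L\to\infty).$$

*The probability is over both the data and the simulation.*

By Theorem 1, with probability tending to one every average of these iterates lies at least $\theta^*/2$ below $\hat\theta$. Its true score is then at least $n\theta^*/2$, and its log-likelihood is at least $n(\theta^*)^2/8$ below the maximum. Hence neither off-line averaging nor a stopping rule can help.

**Theorem 3** (The published recursion). *Use the gains (7), without projection or clipping, and batch sizes satisfying (5). Suppose that $k_1$ is bounded by a deterministic sequence that is $o(n)$. Then the conclusion of Theorem 2 holds, with $D$ and $\alpha_0$ depending only on $\lambda,a_1,a_2$.*

The horizon in Theorem 2 cannot be extended beyond $e^{O(L)}$.

**Theorem 4.** *Take $N_k=|S|$ and $g_k=(nk)^{-1/2}$, and project each iterate onto $\Theta$. There is $C=C(\alpha)$ such that, for all data, $E[(\theta^k-\hat\theta)^2\mid y]\le Ce^{-L}$ whenever $k\ge e^{CL}$.*

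This scheme satisfies (5) and (6) with $\rho=1/2$, and its projection is inactive up to iteration $e^L$ on the event in Theorem 2. For small $\alpha$ it therefore needs $e^{\Theta(L)}$ iterations.

## 4 Proofs

Constants $c,C$ do not depend on $L$, $k$ or the data. The numbered constants $C_0,C_1,C_2$ also do not depend on $\alpha$. When one slice $\Lambda$ is considered, $N\in\{n,4n\}$ is its size and $M$ is the sum of its spins. We use the Fortuin–Kasteleyn–Ginibre (FKG) inequality and the resulting monotonicity of Ising measures in fields and boundary conditions.

### 4.1 Equilibrium estimates

A *droplet* is a set $A\subset\Lambda$ with $|A|\le N/2$ such that $A$ and $\Lambda\setminus A$ are nonempty and connected. Let $\partial A$ be its edge boundary. The *width* $w(A)$ of a set is the larger of the numbers of rows and columns that it meets.

Every droplet satisfies

$$w(A)\le2|\partial A|,\qquad |A|\le w(A)^2.$$

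Indeed, if $A$ contains no full row, each row it meets contains an edge of $\partial A$. If it contains a full row, at least half of the columns contain such an edge. The argument for columns is symmetric.

The dual of the minimal cut $\partial A$ is a self-avoiding path or circuit. Hence at most $C_0^i$ droplets with $|\partial A|=i$ contain a given site, for an absolute $C_0\ge1$. We require

$$2C_0(3e^{-\beta})^{1/2}\le e^{-6}. \tag{8}$$

**Lemma 1.** *Mark a random set of edges of $\Lambda$, stochastically dominated by independent marks of probability $3e^{-\beta}$. Call a droplet weak if more than half of its boundary edges are marked. Then $E\sum_{A\text{ weak}}|A|^2\le N$. With probability at least $1-n^{-4}$, all weak droplets have $|\partial A|\le\log n$ and together cover at most $N/4$ sites.*

*Proof.* By monotonicity we may take the marks to be independent. By (8), the expected number of weak droplets with $|\partial A|=i$ containing a given site is at most $e^{-6i}$. So the expectation in the lemma is at most $N\sum_i4i^2e^{-6i}\le N$. A weak droplet with $|\partial A|>\log n$ exists with probability at most $8n^{-5}$.

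The number of sites covered by the remaining weak droplets has mean at most $N/8$. One mark changes it by $O(\log^2n)$. By the bounded differences inequality, it exceeds $N/4$ with probability at most $\exp(-cn/\log^4n)$. ∎

Let $\mathcal R_r$ be the decreasing event that every connected cluster of plus spins has width at most $r$. Put $d=\lceil2\log n\rceil$.

**Lemma 2.** *Let $\mu_h$ be an Ising measure on $\Lambda$ with couplings $\beta_e\ge\beta/2$ and uniform field $h$.*

*(a) The edges with unequal spins are dominated by independent marks of probability $2e^{-\beta}$.*

*(b) $\operatorname{Var}_0M\ge N^2/2$, and $\operatorname{Var}_hM\le4N^2e^{-|h|N}+8N$ for all $h$.*

*(c) For fixed $h<0$, $\mu_h(\mathcal R_d^c)\le n^{-3}$.*

*Proof.* Use the coupling of Edwards and Sokal (1988): each edge with equal spins is opened with probability $p_e=1-e^{-2\beta_e}$, and all other edges are closed. The edge configuration has weight

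$$\prod_{\text{open}}p_e\prod_{\text{closed}}(1-p_e)\prod_V2\cosh(h|V|),$$

where $V$ runs over the open clusters. Given the edges, the clusters are independently plus with probabilities $1/(1+e^{-2h|V|})$. Splitting a cluster multiplies the last product by at most 2. So each edge is closed with conditional probability at most $2(1-p_e)\le2e^{-\beta}$, which proves (a).

Apply Lemma 1 to the closed edges. Two sites in different open clusters are separated by a closed minimal cut, so one of them lies in a weak droplet. On the event in Lemma 1, there is therefore an open cluster $G$ with $|G|\ge3N/4$. Each component of $\Lambda\setminus G$ is then a weak droplet, of width at most $d$. Given the edges, the sign of $G$ is opposite to that of $h$ with probability at most $e^{-|h|N}$. This proves (c). It also gives $\operatorname{Var}_0M=E\sum_V|V|^2\ge N^2/2$.

For the upper bound in (b), let $h\ge0$. Reveal the minus cluster of a site $s$. Its outer boundary is plus, so by FKG a site $s'$ outside it is minus with conditional probability at most $\mu_h(b_{s'}=-1)$. Hence $\operatorname{Cov}(b_s,b_{s'})$ is at most four times the probability that $s$ and $s'$ share a minus cluster. When $G$ is plus, each minus cluster lies in a component of $\Lambda\setminus G$. Summing over $s,s'$ gives

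$$\operatorname{Var}_hM\le4(N^2e^{-hN}+N^2n^{-4}+N),$$

as required. ∎

*Proof of Theorem 1(a), (b).* Consider the prior on a slice of side $L$. Its density with respect to the zero-field prior is at least $e^{-2n|\theta|}$. By Lemma 2, its variance is thus at least $n^2e^{-2n|\theta|}/2$. Conditioning on the smaller checkerboard class shows that the variance is also at least $n/\{2\cosh^2(4\beta+2)\}$. Therefore

$$v'(\theta)\ge\max\{512n^2e^{-2n|\theta|},\,256n\}. \tag{9}$$

Next consider the posterior on such a slice, for $|\theta|\le3$. The local field at $s$ has sign $y_s$ and modulus at least $K/2$. Hence $b_s\ne y_s$ has conditional probability at most $1/(1+e^K)$.

Take two independent copies, as in van den Berg (1993). Swapping them on the disagreement cluster of $s$ shows that $\operatorname{Cov}(b_s,b_{s'})$ is at most twice the probability that a path of disagreements joins $s$ to $s'$. The total posterior variance of the $J$ slices is therefore at most

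$$2Jn\sum_{i\ge1}4^{i-1}(2e^{-K})^i\le8Jne^{-K}\le n. \tag{10}$$

With (3) and Lemma 2, this gives $u'\le64n^2e^{-4n|\theta|}+33n$. Comparison with (9) proves (a).

The score $l'(\theta^*)$ has mean zero and variance at most $v'(\theta^*)=O(n)$. By (a), $|\hat\theta-\theta^*|\le|l'(\theta^*)|/n=O_P(n^{-1/2})$.

An EM step from $\theta$ solves $v(\theta')=u(\theta)$. When $\hat\theta$ is interior, $\theta'$ lies between $\theta$ and $\hat\theta$, and

$$|v(\theta')-v(\hat\theta)|=|u(\theta)-u(\hat\theta)|\le\tfrac12|v(\theta)-v(\hat\theta)|.$$

Now (b) follows from (9) and $|v|\le|S|$. ∎

### 4.2 Coupling and relaxation of the samplers

Give each site $s$ and sign $z\in\{-1,1\}$ a rate-one Poisson clock whose rings carry independent uniform variables $U$. At a ring, set $b_s=z$ if $U\le e^{2z\phi_s}$, where $\phi_s$ is the current local field.

The rings with $z\ne b_s$ occur at total rate $|S|$ at uniformly chosen sites. They are exactly the Metropolis steps. We realize the two samplers with independent families of clocks, each on its own time axis. For chains sharing clocks and couplings, ordered initial states and ordered fields give ordered paths. This holds pathwise, however the fields are chosen.

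We use two standard facts.

**(R)** Let the couplings lie in $[0,\kappa]$ and the fields in $[-\kappa,\kappa]$, where $\kappa\ge1$. On a rectangle with sides at most $q$ and any frozen boundary spins, the relaxation time is at most $e^{C\kappa q}$, with $C$ absolute. This is the canonical path bound (see Berger et al., 2005): when sites are corrected in lexicographic order, at most $q+1$ edges cross each cut. Every state has probability at least $e^{-C\kappa q^2}$. So, after enlarging $C$, the density of the chain is within $e^{-x}$ of 1 at all times beyond $xe^{C\kappa q}$, for $x\ge1$.

**(H)** A chain on $N$ sites visits a set $E$ during $[t',t'']$ with probability at most

$$P(X_{t'}\in E)+N\int_{t'}^{t''}P(X_t\in E^+)\,dt,$$

where $E^+$ consists of the states within one flip of $E$. This follows by counting jumps into $E$. For a stationary chain, $E^+$ may be replaced by $E$, since inflow equals outflow.

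**Lemma 3.** *Let $\mu$ be an Ising measure on $\Lambda$ with couplings and fields bounded as in (R), and let $q\ge2$ be an integer. There are processes $X^-$ and $X^+$ that bound every chain for $\mu$ from below and above, such that*

$$P(X_t^\pm\in E)\le2e^{C\kappa N/q}\mu(E)$$

*for all events $E$ and all $t\ge e^{C\kappa q}$. Here $C$ is absolute.*

*Proof.* Start $X^\pm$ from the constant state $\pm1$, and freeze every $q$th row and column. At most $2N/q$ sites are frozen, so their values have $\mu$-probability at least $e^{-C\kappa N/q}$. The other sites form at most $1+3N/q$ rectangles, which evolve independently. By (R), each has density at most 2 with respect to its conditional equilibrium. ∎

*Proof of Theorem 1(c).* By Lemma 2 and (10), each prior or posterior slice has variance $O(n)$ at all parameters within $\eta/2$ of $\theta$. Chernoff's bound then shows that its $M$ deviates from the mean by more than $\eta n/\{4(J+1)\}$ with equilibrium probability at most $e^{-c'n}$.

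Apply Lemma 3 with $\kappa=2K$ and a constant $q$ so large that $C\kappa N/q\le c'n/2$. This gives total error at most $\eta n/2$ at a fixed integer time $t_0$, except with probability $e^{-cn}$. With a similar exception, the number of steps of each sampler by that time is within $\eta n/8$ of $t_0|S|$. Each step changes $M$ by at most 2, and (c) follows. ∎

We also need relaxation of the prior in a small field $\epsilon>0$. By (2) and $f(\epsilon)-f(0)\ge m\epsilon$,

$$\mu_\epsilon\{M\le(m-\delta/2)N\}\le e^{\epsilon(m-\delta/2)N}\frac{Z_N(0)}{Z_N(\epsilon)}\le e^{-\epsilon\delta N/2+4\beta\sqrt N}.$$

Apply Lemma 3 with $\kappa=\beta$ and $q$ a large multiple of $1/\epsilon$. We obtain a constant $C_2$, depending only on $\beta$, such that the prior chain started from all minus satisfies

$$P\{M(X_t)\le(m-\delta/2)N\}\le e^{-\epsilon n/C_2}\quad\text{if } C_2/L\le\epsilon\le1\text{ and } t\ge e^{C_2/\epsilon}. \tag{11}$$

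### 4.3 Metastability of the posterior sampler

All chains in this subsection live on $S_0$ and have the couplings (3). Thus $N=4n$.

Mark the edges with $y_e=0$, and call the data *regular* if the event in Lemma 1 occurs. A marked edge either has unequal true spins or was missed independently with probability $e^{-\beta}$. By Lemma 2(a), the data are regular with probability at least $1-n^{-4}$. Droplets that are not weak for these marks are called *strong*.

**Lemma 4** (Coalescence within the minus phase). *There is an absolute $C_1\ge1$ such that the following holds with $T=n^{C_1K}$. Let $X\le X'$ share their clocks and a constant field $|h|\le2$, with initial states independent of the clocks. If $P(X'_t\notin\mathcal R_d)\le n^{-3}$ for every $t\le T$, then $P(X_T\ne X'_T)\le1/n$.*

*Proof.* Let $\mu$ be the equilibrium measure and $\mathcal E$ its Dirichlet form. Let $F_t$ be the density of $X'_t$ with respect to $\mu$, and let $F$ be its average over $[T/2,T]$. The entropy $\mu(F_t\log F_t)$ starts below $CKn$ and decreases at rate

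$$\mathcal E(F_t,\log F_t)\ge4\mathcal E(\sqrt{F_t},\sqrt{F_t}).$$

By convexity, $\mathcal E(\sqrt F,\sqrt F)\le CKn/T$.

Fix a site $s$. Let $B$ be the set of sites within sup-distance $d$ of $s$, and let $F_B$ be the conditional $\mu$-expectation of $F$ given the spins outside $B$. By Cauchy–Schwarz and (R),

$$(\mu|F-F_B|)^2\le4\mu\big[(\sqrt F-\sqrt{F_B})^2\big]\le8\mu[\operatorname{Var}_B\sqrt F]\le8e^{CKd}\mathcal E(\sqrt F,\sqrt F)\le n^{-6}, \tag{12}$$

provided $C_1$ is large enough.

Let $\pi_s$ be the equilibrium probability of $b_s=1$ when all spins outside $B$ are minus. Let $E_s$ be the event that $b_s=1$ and its plus cluster contains no site at distance $d$ from $s$.

Under any boundary condition on $B$, the probability of $E_s$ is at most $\pi_s$. To see this, reveal the sites at distance $d$, the plus clusters in $B$ meeting them, and the neighbors of those clusters. If $s$ is revealed, $E_s$ fails. Otherwise $s$ lies in an unrevealed subset of $B$ with minus boundary, and FKG gives the bound.

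By (12) and the hypothesis, the average of $P(X'_t(s)=1)$ over $[T/2,T]$ is at most $\pi_s+2n^{-3}$. On the other hand, $X$ dominates the chain started from all minus and frozen outside $B$. By (R), $P(X_t(s)=1)\ge\pi_s-n^{-3}$ for $t\ge T/2$.

Summing over $s$, the average of $P(X_t\ne X'_t)$ is at most $12n^{-2}$. Chains that have met stay together, which proves the lemma. ∎

**Lemma 5** (Constant field). *Let the data be regular, $2\log n\le r\le L/3$ and $0\le h\le K/(24r)$. Start $X$ from all minus with field $h$. For $t'\ge1$ put $\zeta=n^3t'e^{-Kr/8}$. Then*

$$P\{M(X_t)>0\text{ for some }t\le t'\}\le\zeta,\qquad \sup_{t\le t'}P(X_t\notin\mathcal R_d)\le\zeta+n^{-4}.$$

*Proof.* Let $\nu=\mu_h(\cdot\mid\mathcal R_{3r})$. Under $\nu$, each plus cluster lies in a rectangle with sides at most $L$. Its complement therefore has a unique component with more than $N/2$ sites. Call the complement of that component the *hull* of the cluster.

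The hull is a droplet of the same width as the cluster. Each of its boundary edges is plus inside and minus outside. Two hulls are either nested, or disjoint and nonadjacent.

Let $A_1,\dots,A_j$ be disjoint, nonadjacent strong droplets of width at most $3r$. On the event that all are hulls, flip every spin in their union. This map is injective. It preserves $\mathcal R_{3r}$, because each new plus cluster lies inside some $A_i$.

The flip of $A_i$ gains at least $K|\partial A_i|$ in log-weight from the boundary edges. Since $|A_i|\le6r|\partial A_i|$, it loses at most $2h|A_i|\le K|\partial A_i|/2$ from the field. Thus

$$\nu(A_1,\dots,A_j\text{ are hulls})\le\prod_ie^{-K|\partial A_i|/2}. \tag{13}$$

By regularity, a hull of width greater than $x\ge2\log n$ is strong. As $C_0e^{-K/4}\le e^{-6}$,

$$\nu(\mathcal R_x^c)\le N\sum_{i>x/2}C_0^ie^{-Ki/2}\le Ne^{-Kx/8}. \tag{14}$$

Let $W$ be the total size of the maximal hulls that are strong, and put $z=K/(24r)$. Then $z|A|\le K|\partial A|/4$ for droplets of width at most $3r$. Expand $e^{zW}=\prod\{1+(e^{z|A|}-1)\}$, the product being over the hulls counted by $W$, and apply (13). Summing over droplets of width at most $3r$ gives

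$$\log\nu(e^{zW})\le\sum_A(e^{z|A|}-1)e^{-K|\partial A|/2}\le z\sum_A|A|e^{-K|\partial A|/4}\le zN/8.$$

Weak droplets cover at most $N/4$ sites, so $M>0$ forces $W>N/4$. Since $N\ge36r^2$,

$$\nu(M>0)\le e^{-zN/8}\le e^{-Kr/8}. \tag{15}$$

Start a chain $\hat X$ from $\nu$, with the clocks of $X$, and suppress its moves out of $\mathcal R_{3r}$. It is stationary by reversibility. By (H), (14) and (15), it stays in $\mathcal R_r\cap\{M\le0\}$ until time $t'$ except with probability $\zeta$.

One flip cannot lead from $\mathcal R_r$ out of $\mathcal R_{3r}$. On this event no move is suppressed, and therefore $X\le\hat X$ until $t'$. Both claims follow, the second by (14) with $x=d$. ∎

At a field of order $1/\log n$, Lemma 5 gives only a polynomial lifetime. The next lemma uses coalescence to pass to a smaller field before that lifetime runs out.

**Lemma 6** (Decaying field). *Fix $D'>0$ and $K\ge960C_1D'$, and let the data be regular. Start $Y$ from the posterior at $\theta^0$, and give it the field $D'/\log(n+t)$ at time $t$. With probability $1-O(n^{-1}\log L)$, we have $M(Y_t)\le0$ for all $t\le e^{KL/120}$.*

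*Proof.* Put

$$x_j=2^j\log n,\qquad r_j=40C_1x_j,\qquad h_j=D'/x_j,\qquad T_j=T^{2^j}=e^{C_1Kx_j}.$$

Let $j^*$ be the largest $j$ with $r_j\le L/3$. Then $j^*=O(\log L)$ and $T_{j^*+1}>e^{KL/120}$.

Extend the clocks to negative times. For $0\le j\le j^*$, let $X^j$ start from all minus at time $-T$ with constant field $h_j$. Lemma 5 applies with $r=r_j$ and duration $T_{j+2}\ge T_{j+1}+2T$. It gives $\zeta=n^3e^{-C_1Kx_j}\le n^{-4}$. Hence $M(X^j)\le0$ until time $T_{j+1}+T$ except with probability $n^{-4}$. At each such time, $P(X^j_t\notin\mathcal R_d)\le n^{-3}$.

Realize $Y_0$ as the endpoint of a stationary chain with field $\theta^0$ on $[-T,0]$. By Lemmas 2(c) and 4, this chain has met the chain started from all minus with the same field, except with probability $1/n$. When they have met, $Y_t\le X^0_t$ for all $t\ge0$.

For $j<j^*$, start $X'$ from the state of $X^j$ at time $T_{j+1}$, with field $h_{j+1}$. Then $X^{j+1}\le X'\le X^j$. By Lemma 4, $X'=X^{j+1}$ from time $T_{j+1}+T$ onward, except with probability $1/n$.

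After time $T_{j+1}$, the field of $Y$ is at most $h_{j+1}$. So if $Y\le X^j$ at time $T_{j+1}$, then $Y\le X'$ afterwards, and $Y\le X^{j+1}$ from time $T_{j+1}+T\le T_{j+2}$ onward.

By induction, outside events of total probability $O(n^{-1}\log L)$, we have $Y\le X^0$ on $[0,T_1+T]$ and $Y\le X^j$ on $[T_j+T,T_{j+1}+T]$ for $1\le j\le j^*$. The lemma follows. ∎

### 4.4 Proof of Theorem 2

Put

$$\rho'=\frac{\rho^2}{\lambda+2},\qquad D=4C_2\max\{1/\rho',\,2\lambda+6\},\qquad \epsilon_k=\frac{D}{2\log(n(k+1))}.$$

Let $D'=(\lambda+2)D$ and $t_*=e^{(\lambda+2)L}$. These quantities do not involve $\alpha$. Choose $\alpha_0$ so that $K\ge\max\{960C_1D',120(\lambda+2)\}$. For $k\le e^L$ we have $(2\lambda+6)C_2/L\le\epsilon_k\le1$.

*Step 1: a good event.* With probability tending to one, the following statements hold up to time $t_*$, whatever the gains.

**(G1)** Each sampler makes between $|S|/2$ and $2|S|$ steps in every interval $[i,i+1]$, $i=0,1,\dots$.

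This follows from Poisson tail bounds.

**(G2)** While the parameter has stayed in $\Theta$, the sum of the posterior chain's spins outside $S_0$ is within $n$ of $Jnm$.

By (2) and Chernoff's bound, $(Jn)^{-1}\sum y_s$ tends in probability to $(1-2\alpha)f'(\theta^*)\in(m-\delta,m+\delta)$. So $|\sum y_s-Jnm|\le n/2$. A move to $y_s$ is always accepted, and a move away from it requires $U\le e^{-K}$. The sites with $b_s\ne y_s$ are therefore dominated by independent stationary two-state chains of density $1/(1+e^K)\le1/(8J)$. By a binomial tail bound and (H), their number never exceeds $n/4$.

**(G3)** The chain $Y$ of Lemma 6, sharing the clocks and initial state of the posterior sampler on $S_0$, has $M(Y_t)\le0$.

**(G4)** Let $\epsilon\in\{1\}\cup\{\epsilon_k:k\le e^L\}$. Whenever the prior sampler's field has been at least $\epsilon$ for the last $e^{C_2/\epsilon}+1$ time units, its state has $M\ge(m-\delta)|S|$. Whenever it has been at most $-\epsilon$ for that long, $M\le0$.

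For the first assertion, compare on each slice with chains started from all minus at integer times with field $\epsilon$. By (11) and (H), a union bound over $\epsilon$ and the starting times gives failure probability $O(ne^Lt_*^2e^{-(2\lambda+6)L})=o(1)$. The second assertion follows by symmetry.

*Step 2: the sign of the simulated score.* On the good event, we prove by induction that

$$-2\le\theta^k\le2\epsilon_k. \tag{16}$$

This is clear for $k=0$. Let $k\le e^L$ and assume (16) for all smaller indices.

By (G1) and (5), batch $j\le k$ takes place at times $t\le(nj)^{\lambda+1}\le t_*$. Its field satisfies

$$\theta^{j-1}\le D/\log(nj)\le D'/\log(n+t).$$

The posterior sampler on $S_0$ therefore stays below $Y$. By (G2) and (G3), every posterior state in the first $k$ batches has

$$Jnm-5n\le M\le Jnm+n. \tag{17}$$

Put $\omega(\epsilon)=\lceil2e^{C_2/\epsilon}\rceil+6$. By (G1), any $\omega(\epsilon)$ consecutive batches last at least $e^{C_2/\epsilon}+1$ time units. Now use (G4), (17), $m\ge3/4$ and $(J+4)\delta\le1$. For $j\le k$ we get

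$$H_j\le-n\quad\text{if }\theta^{j-1-\omega(\epsilon_k)},\dots,\theta^{j-1}\ge\epsilon_k, \tag{18}$$

$$H_j\ge n\quad\text{if }\theta^{j-1-\omega(1)},\dots,\theta^{j-1}\le-1. \tag{19}$$

*Step 3: confinement.* Iteration $j$ moves the parameter by at most $2(J+4)g_j$. By (19), at most $\omega(1)+1$ downward moves follow the last iterate in $[-1,\infty)$. Thus $\theta^k\ge-1-O(n^{-\rho})\ge-2$.

For the upper bound, let $k_*=n^{(\lambda+1)/\rho}$. Set $k'=0$ if $k<k_*$, and $k'=\lfloor k/2\rfloor$ otherwise. In both cases, (6) gives

$$g_j\le(n(k+1))^{-\rho'}\qquad(k'<j\le k).$$

Also $\omega:=\omega(\epsilon_k)\le9(n(k+1))^{\rho'/2}$. Any $\omega+1$ of these iterations therefore move the parameter by at most $\epsilon_k$ in total.

Suppose that $\theta^i<\epsilon_k$ for some $i\in[k',k]$, and take the last such $i$. By (18), only the next $\omega+1$ moves can be upward. Hence $\theta^k\le2\epsilon_k$.

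If there is no such $i$, then $k\ge k_*$, because $\theta^0<0$. By (18), $H_j\le-n$ for $k'+\omega<j\le k$. There are at least $k/4$ such indices, so (6) gives

$$\theta^k\le2-n^{-\lambda}k^\rho/4\le2-n/4.$$

This contradicts $\theta^k\ge\epsilon_k$ and completes the induction. ∎

### 4.5 Proof of Theorem 3

We add two statements to the good event.

**(G5)** Up to time $t_*$, while the parameter has stayed at or below $\theta^0/2$, the prior sampler has $M\le0$.

Indeed, it is dominated by a stationary chain with field $\theta^0/2$. By (2), the equilibrium probability of $M>0$ for that chain is at most $e^{-cn}$, and (H) applies.

**(G6)** For every $k\le e^L$ with $\theta^{k-1}\in\Theta$, we have $Q_k-P_k^2\ge c_0/2$, where $c_0=e^{-8\beta-4}$.

Each prior step is accepted with conditional probability at least $c_0$. Except with probability $e^{-cn}$, at least $c_0N_k/2$ of the successive differences of $M$ within the batch thus have modulus 2. The sum of their squares is at most $4N_k(Q_k-P_k^2)$, which gives the claim.

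Since $\gamma_1=1$, each $\tilde z_k$ is a convex combination of $z_1,\dots,z_k$. The variance of a mixture is at least the average of the variances. So, as long as the earlier iterates lie in $\Theta$,

$$c_0/2\le\Gamma^k\le5|S|^2. \tag{20}$$

Let $k_2$ be the first index with $\theta^{k_2}>\theta^0/2$. For $k\le\min(k_2,e^L)$, induction using (G2) and (G5) gives $H_k\ge n$. Hence

$$\Gamma^k\ge n^2,\qquad g_k\le\gamma_k/n,\qquad 0<\theta^k-\theta^{k-1}\le C\gamma_k/n.$$

If $k_2>e^L$, the theorem follows. Otherwise $\sum_{k\le k_2}\gamma_k\ge cn$. Since $k_1=o(n)$, this is impossible when $a_2=1$. When $a_2<1$, it implies

$$n\le Ck_2^{1-a_2}. \tag{21}$$

In the latter case fix $0<\rho<\min\{a_2-1/2,\,1-a_1,\,1-a_2\}$. We verify (6) at index $k$, assuming (16) for smaller indices. Note that $\gamma_k\ge k^{-\max(a_1,a_2)}$ always, and that $\gamma_k\le Ck^{-a_2}$ for $k\ge n$.

The lower bound in (6) follows from (20) and $\lambda\ge2$. For $k\le k_2$, the upper bound follows from $g_k\le\gamma_k/n$. For $k>k_2$, (20) and (21) give

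$$g_k\le Cnk^{-a_2}\le C'k^{1-2a_2}\le k^{-2\rho}\le(nk)^{-\rho}.$$

The proof of (16) at index $k$ used (6) only up to index $k$. Thus (6) and (16) hold for all $k\le e^L$ by joint induction. ∎

### 4.6 Proof of Theorem 4

By (R), there is $t=e^{O(L)}$ such that, at any fixed $\theta\in\Theta$, both continuous-time samplers are within $e^{-2L}$ of equilibrium at time $t$. Put $\tau=\lceil te^{2L}\rceil$.

Shift a uniformly chosen index in $\{1,\dots,\tau|S|\}$ by an independent Poisson variable of mean $t|S|$. This changes its law by at most $t/\tau$ in total variation. Hence, at fixed $\theta$ and from any initial states, the average of $H_j/n$ over $\tau$ batches has mean $l'(\theta)/n+O(e^{-2L})$.

Let $k\ge\tau^4e^{4L}$. During the next $\tau$ iterations the parameter moves by $O(\tau g_k)$, and the gains equal $g_k\{1+O(\tau/k)\}$. Acceptance probabilities are Lipschitz in $\theta$. The samplers therefore agree with samplers frozen at $\theta^k$, except with probability $O(|S|\tau^2g_k)=O(e^{-L})$.

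Projection does not increase the distance to $\hat\theta$, so

$$(\theta^j-\hat\theta)^2\le(\theta^{j-1}-\hat\theta)^2+2g_j(\theta^{j-1}-\hat\theta)H_j/n+Cg_j^2.$$

By Theorem 1(a), $(\theta-\hat\theta)l'(\theta)\le-n(\theta-\hat\theta)^2$. Write $\Delta_k=E[(\theta^k-\hat\theta)^2\mid y]$. Summing over the $\tau$ iterations gives

$$\Delta_{k+\tau}\le(1-2\tau g_k)\Delta_k+C\tau g_ke^{-L}.$$

For $k\ge2\tau^4e^{4L}$, iterate this over the consecutive blocks in $[k/2,k]$ that end at $k$. The quantities $\tau g_j$ for these blocks sum to at least $c\sqrt{k/n}\ge L$. Thus $\Delta_k\le Ce^{-L}$. ∎

## 5 Discussion

For recursions satisfying (5) and (6), a polynomial running time does not follow from strong concavity, bounded missing information and a correctly specified model. It does not follow even if the samplers also give an accurate score quickly at every fixed parameter value but one. Some control of the samplers along the whole path of the iterates is needed, because the recursion can hold itself at the one bad value.

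The lower bound has limits. It does not cover cluster samplers, or gains $g_k$ that start at a size independent of $n$. Theorem 3 also does not cover a Stage I that is ended only by the sign rule of Zhu et al. (2007) and lasts for order $n$ iterations or more. The gain would then be reset to one near the phase transition, and we have not controlled the iterations that follow.

Finally, our construction uses line observations to make the posterior stiffer than the prior. Whether typical data consisting of noisy pixels alone can produce the same trap remains open.

## References

Berger N., Kenyon C., Mossel E., and Peres Y. 2005. Glauber dynamics on trees and hyperbolic graphs. Probability Theory and Related Fields 131: 311–340.

Beznosikov A., Samsonov S., Sheshukova M., Gasnikov A., Naumov A., and Moulines E. 2023. First order methods with Markovian noise: from acceleration to variational inequalities. arXiv:2305.15938.

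Capocaccia D., Cassandro M., and Olivieri E. 1974. A study of metastability in the Ising model. Communications in Mathematical Physics 39: 185–205.

Decelle A., Furtlehner C., and Seoane B. 2021. Equilibrium and non-equilibrium regimes in the learning of restricted Boltzmann machines. Advances in Neural Information Processing Systems 34.

De Martino D. 2019. Feedback-induced self-oscillations in large interacting systems subjected to phase transitions. Journal of Physics A 52: 045002.

Edwards R.G. and Sokal A.D. 1988. Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm. Physical Review D 38: 2009–2012.

Even M. 2023. Stochastic gradient descent under Markovian sampling schemes. arXiv:2302.14428.

Friedli S. and Velenik Y. 2017. Statistical Mechanics of Lattice Systems. Cambridge University Press, Cambridge.

Gheissari R. and Sinclair A. 2021. Low-temperature Ising dynamics with random initializations. arXiv:2106.11296.

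Gruffaz S., Kim K., Durmus A.O., and Gardner J.R. 2024. Stochastic approximation with biased MCMC for expectation maximization. arXiv:2402.17870.

Gu M.G. and Zhu H.T. 2001. Maximum likelihood estimation for spatial models by Markov chain Monte Carlo stochastic approximation. Journal of the Royal Statistical Society, Series B 63: 339–355.

Holley R. 1971. Free energy in a Markovian model of a lattice spin system. Communications in Mathematical Physics 23: 87–99.

Jang H., Choi H., Yi Y., and Shin J. 2016. Adiabatic persistent contrastive divergence learning. arXiv:1605.08174.

Jayakumar A., Lokhov A.Y., Misra S., and Vuffray M. 2024. Discrete distributions are learnable from metastable samples. arXiv:2410.13800.

Karimi B., Miasojedow B., Moulines E., and Wai H.T. 2019. Non-asymptotic analysis of biased stochastic approximation scheme. In: Conference on Learning Theory.

Liu K., Mohanty S., Raghavendra P., Rajaraman A., and Wu D.X. 2024. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. In: IEEE Symposium on Foundations of Computer Science.

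Sarkar D., Chakrabartty A., and Aggarwal V. 2026. High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316.

Schonmann R.H. 1994. Slow droplet-driven relaxation of stochastic Ising models in the vicinity of the phase coexistence region. Communications in Mathematical Physics 161: 1–49.

Schonmann R.H. and Shlosman S.B. 1998. Wulff droplets and the metastable relaxation of kinetic Ising models. Communications in Mathematical Physics 194: 389–462.

van den Berg J. 1993. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. Communications in Mathematical Physics 152: 161–166.

Younes L. 1989. Parametric inference for imperfectly observed Gibbsian fields. Probability Theory and Related Fields 82: 625–645.

Zhu H., Gu M., and Peterson B. 2007. Maximum likelihood from spatial random effects models via the stochastic approximation expectation maximization algorithm. Statistics and Computing 17: 163–177.
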